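# On the smallest uniform error of IPW-based estimation of conditional average treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhu showed that estimating the propensity score can lower the variance of the inverse probability weighting (IPW) estimator of a conditional average treatment effect (CATE), provided that the conditioning covariates are among the arguments of the score. We determine how much of this gain can survive in the maximal error when one set of weights must serve a full-dimensional family of $l$-dimensional linear modifiers formed from $d$ covariates. We assume bounded outcomes, continuous covariates of fixed dimension, strict overlap and a bandwidth $h\asymp n^{-\eta}$.

For the error about the in-sample CATE, we find the exact asymptotic constant, minimized over all consistent weights that do not use the outcomes. There are three regimes, in which the whole gain, an explicit part of it, or none of it is retained. The transition at $\eta d=1$ is continuous for $l=1$. For $l\ge2$ the constant generally jumps there, and that one value of $\eta$ is left open. The lower bound holds even for weights that know the distribution. It is attained with an unknown propensity score, given a known smooth class of outcome models and a uniformly consistent pilot fit. We also prove a lower bound for the smoothed population CATE, which the true propensity score attains when the family is rich enough.

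## 1. Introduction

Consider a binary treatment $D$, potential outcomes $Y(0),Y(1)$ and the observed outcome $Y=Y(D)$. Following Rosenbaum and Rubin (1983), suppose that covariates $X\in R^k$, with $k$ fixed, remove confounding:
$$(Y(0),Y(1))\perp D\mid X.\tag{1}$$
The CATE $E[Y(1)-Y(0)\mid Z=z]$ describes how the effect varies with a modifier $Z\in R^l$. An IPW estimator first fits the propensity score $p(X)=P(D=1\mid X)$ and then smooths the weighted outcomes against $Z$.

For the average effect, a fitted score can be better than the true one (Hirano et al., 2003). Abrevaya et al. (2015) proved the analogue for the CATE: the estimator with a nonparametric score, IPW-N, can have smaller variance than the estimator with the true score, IPW-O. Zhou and Zhu (2020) added a semiparametric estimator and traced the gain to the *affiliation* of $Z$ to the arguments of the fitted score. Their results are pointwise, and they name uniform bands as an open topic.

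An attraction of weighting is that it is done once, before the outcomes are seen. The modifier can be chosen later, for instance by searching over risk scores. The relevant loss is then the largest error over everything searched. Affiliation suggests that a score fitted to all covariates should help for all these modifiers together. This paper finds out exactly how much any weighting can help.

Earlier uniform results concern a fixed modifier. Lee et al. (2017) and Fan et al. (2022) construct bands from doubly robust estimators. The closest work on weights is Wang et al. (2021), whose balancing weights attain the uniform rate $\{\log(1/h)/(nh^l)\}^{1/2}$. Ben-Michael et al. (2020) balance finitely many subgroups, and Cytrynbaum (2026) proves rate limits on balance by experimental design for the average effect. Rates cannot separate IPW-N from IPW-O, so the present question requires sharp constants.

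We consider the modifiers $Z+BU$, where $U$ contains $d-l$ further covariates. With $h\asymp n^{-\eta}$ there are about $n^\kappa$ distinguishable kernel windows, where $\kappa=\eta l(d-l+1)$. In a given window, let $A$ be the variance due to outcome noise and $G$ the variance that IPW-N saves. Measure the largest error about the in-sample CATE in units of $\{2\log n/(nh^l)\}^{1/2}$. Then IPW-O has constant $\sqrt{\kappa(A+G)}$. Under the conditions of Appendix A, the best consistent outcome-free weights behave as follows, each constant being maximized over the windows.

First, if $\eta d<1$, the best constant is $\sqrt{\kappa A}$.

Second, if $\eta d>1$ and $\kappa<1+G/A$, it is
$$\sqrt A+\sqrt{(\kappa-1)G}.$$
Thus weights still improve on the true score when there are polynomially more windows than observations.

Third, if $\eta d>1$ and $\kappa\ge1+G/A$, IPW-O is optimal. Under a slightly stronger inequality this also holds for the smoothed population CATE.

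Fourth, the constant is continuous at $\eta d=1$ when $l=1$. It jumps there when $l\ge2$ and $G>0$.

Several ideas come from other fields. The exponent $\kappa-1$ parallels the factor $\log(m/n)$ in Spencer's (1985) discrepancy bound for $m$ sets on $n$ points. Our construction adapts the freezing of constraints in Lovett and Meka (2015). The constant has the form of the ground state of Derrida's (1985) two-level random energy model. The lower bound uses truncated likelihood ratios (Ingster and Suslina, 2003) and a Fourier estimate of the kind used in geometric discrepancy (Beck and Chen, 1987).

Section 2 states the results, Section 3 evaluates them in an example, and Section 4 concludes. The conditions and proofs are in the appendices.

## 2. Weighting procedure and asymptotic properties

### 2.1 Preliminaries

Let $W_i=(X_i,D_i,Y_i)$, $i\le n$, be independent copies of $W=(X,D,Y)$. Write $X=(Z,U,\tilde U)$ with $Z\in R^l$, $U\in R^{d-l}$ and $1\le l<d\le k$. A *target* is a pair $a=(B,z)$, which stands for the value $z$ of the modifier $Z_B=Z+BU$. Targets range over a compact box $\mathcal T\subset R^N$ with nonempty interior, where $N=l(d-l+1)$. Put
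$$g_a(X)=h^{-l/2}K\{(Z_B-z)/h\},\qquad \theta=\eta d,\qquad \kappa=\eta N .$$
Then $\kappa\ge\theta$, with equality exactly when $l=1$.

Weights $w_1,\dots,w_n$ are functions of the design $\mathcal D_n=(X_i,D_i)_{i\le n}$, and may also depend on the true distribution. They give the estimator
$$\hat\tau_w(a)=\frac{\sum_i w_i(2D_i-1)Y_i\,g_a(X_i)}{\sum_i g_a(X_i)}.\tag{2}$$
IPW-O uses $w^O=D/p(X)+(1-D)/\{1-p(X)\}$. We call weights *consistent* if $n^{-1}\sum_i|w_i|=O_p(1)$ and, for every continuous $\chi$ and $j=0,1$,
$$n^{-1}\sum_i w_i1\{D_i=j\}\chi(X_i)\to E\chi(X)\quad\text{in probability}.$$
No rate is required. Any fitted score that is bounded away from 0 and 1 and satisfies $n^{-1}\sum_i|\hat p(X_i)-p(X_i)|=o_p(1)$ gives consistent weights.

Let $m_j(X)$ and $v_j(X)$ be the conditional mean and variance of $Y(j)$, and let $e=m_1-m_0$. The CATE is $\tau(a)=E[e(X)\mid Z_B=z]$. Its in-sample and smoothed population versions are
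$$\bar\tau(a)=\frac{\sum_i e(X_i)g_a(X_i)}{\sum_i g_a(X_i)},\qquad \tau_h(a)=\frac{E[e g_a]}{E g_a}.$$
All three coincide when $e$ is constant. Our criterion is
$$R_n(w)=\Big(\frac{nh^l}{2\log n}\Big)^{1/2}E\Big[\sup_{a\in\mathcal T}|\hat\tau_w(a)-\bar\tau(a)|\ \Big|\ \mathcal D_n\Big].$$
We define $R_n^{\rm pop}(w)$ in the same way with $\tau_h$ in place of $\bar\tau$. There, $\tau_h$ can be replaced by $\tau$ whenever the smoothing bias is uniformly $o(\{\log n/(nh^l)\}^{1/2})$.

Let $f(a)$ be the density of $Z_B$ at $z$, and put
$$v=\frac{v_1}{p}+\frac{v_0}{1-p},\qquad \gamma=m_1\sqrt{\frac{1-p}{p}}+m_0\sqrt{\frac p{1-p}},$$
$$\{A(a),G(a),H(a)\}=\frac{\|K\|_2^2}{f(a)}\big\{E[v\mid Z_B=z],\ E[\gamma^2\mid Z_B=z],\ \mathrm{Var}(e\mid Z_B=z)\big\}.$$
At $B=0$, the asymptotic variances in Zhou and Zhu (2020) are $A+G+H$ for IPW-O and $A+H$ for IPW-N fitted to all of $X$. The term $H$ comes from $\bar\tau-\tau_h$, which does not involve the weights.

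IPW-O is our benchmark.

**Proposition 1.** Under (C1)–(C4), in probability,
$$R_n(w^O)\to\max_{\mathcal T}\sqrt{\kappa(A+G)},\qquad R_n^{\rm pop}(w^O)\to\max_{\mathcal T}\sqrt{\kappa(A+G+H)}.$$

### 2.2 A lower bound for all consistent weights

Let $\rho=0$ if $\theta<1$ and $\rho=\kappa-1$ if $\theta\ge1$. Condition (C4) excludes $\theta=1$ when $l\ge2$. Define
$$\Phi(A,G)=\max\big\{\sqrt{\alpha G}+\sqrt{\beta A}:\ \alpha,\beta\ge0,\ \alpha\le\rho,\ \alpha+\beta\le\kappa\big\},\qquad \Phi^*=\max_{\mathcal T}\Phi(A,G).$$

**Theorem 1.** Under (C1)–(C4), all consistent weights satisfy
$$R_n(w)\ge\Phi^*-o_p(1),\qquad R_n^{\rm pop}(w)\ge\max_{\mathcal T}\Phi(A,G+H)-o_p(1).$$

**Remark 1.** The formula has a simple interpretation. Under IPW-O, about $n^{\kappa-\alpha}$ windows have a standardized imbalance of $\sqrt{2\alpha\log n}$. When $\theta>1$, the $n$ weights can repair these windows only if there are fewer than $n$ of them, that is, if $\alpha>\kappa-1$. Among the windows that remain, the standardized outcome noise reaches $\sqrt{2(\kappa-\alpha)\log n}$.

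### 2.3 Weights that attain the bound

Let $\mathcal M$ be the class of outcome models in (C5), and let $\hat p$ and $\delta_n$ be as in (C6). For a model $\mathsf P\in\mathcal M$, the risk $R_n(w;\mathsf P)$ is determined by the design, so it requires no knowledge of $p$ or of the law of $X$.

*Step 1.* Form the pilot weights $w_i^{\hat p}=D_i/\hat p(X_i)+(1-D_i)/\{1-\hat p(X_i)\}$.

*Step 2.* For each $\mathsf P$, compute $\hat v$ and $\hat\gamma$ by substituting $\hat p$ for $p$. Put $\hat f(a)=n^{-1}h^{-l/2}\sum_ig_a(X_i)$ and
$$(\hat A,\hat G)(a)=\frac1{n\hat f(a)^2}\sum_ig_a(X_i)^2(\hat v,\hat\gamma^2)(X_i),\qquad \hat\Phi^*(\mathsf P)=\max_{\mathcal T}\Phi(\hat A,\hat G).$$

*Step 3.* Let $\hat w$ minimize the convex function $\sup_{\mathsf P\in\mathcal M}\{R_n(w;\mathsf P)-\hat\Phi^*(\mathsf P)\}$ subject to $\max_i|w_i-w_i^{\hat p}|\le\delta_n$.

**Theorem 2.** Under (C1)–(C6), $\max_i|\hat w_i-w_i^O|\to0$ and $R_n(\hat w)\to\Phi^*$ in probability.

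So the bound is attained by an IPW estimator whose fitted probabilities are uniformly consistent. We make no claim about the cost of computing it.

### 2.4 Further comparisons of efficiency

**Corollary 1.** Under (C1)–(C4), the following statements hold.

**Case 1.** If $\theta<1$, then $\Phi^*=\max_{\mathcal T}\sqrt{\kappa A}$.

**Case 2.** If $\theta>1$ and $\kappa<1+G/A$ on $\mathcal T$, then
$$\max_{\mathcal T}\sqrt{\kappa A}<\Phi^*=\max_{\mathcal T}\big\{\sqrt A+\sqrt{(\kappa-1)G}\big\}<\max_{\mathcal T}\sqrt{\kappa(A+G)}.$$

**Case 3.** If $\theta>1$ and $\kappa\ge1+G/A$ on $\mathcal T$, then $R_n(w)\ge R_n(w^O)-o_p(1)$ for all consistent weights. If also $\kappa\ge1+(G+H)/A$ on $\mathcal T$, the same holds for $R_n^{\rm pop}$.

As a function of $\eta$, $\Phi^*$ is continuous at $1/d$ if $l=1$. It jumps upward there if $l\ge2$ and $G>0$ on $\mathcal T$.

**Corollary 2.** Assume (C1)–(C4), and consider the band $\hat\tau_w\pm b\{2\log n/(nh^l)\}^{1/2}$ for $\bar\tau$ on $\mathcal T$. If $w$ is consistent, $\max_i|w_i|=O_p(1)$ and $b<\Phi^*$, its simultaneous coverage tends to zero. If (C5) and (C6) also hold, $w=\hat w$ and $b>\Phi^*$, its coverage tends to one.

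**Remark 2.** The bandwidth conditions of Zhou and Zhu for IPW-N fitted to all of $X$ imply $\eta k<1$, which falls in Case 1. When $\theta>1$ and $G>0$, no other consistent fit recovers the full gain, however smooth $p$ is.

**Remark 3.** The augmented estimator with the true $p,m_0,m_1$ has constant $\max_{\mathcal T}\sqrt{\kappa A}$ in all three cases. This follows by applying Proposition 1 to the outcomes $Y(j)-m_j(X)$. The excess of $\Phi^*$ over this value is the price of adjusting by one set of weights.

## 3. A numerical illustration

Let $X$ be uniform on a cube, with $k>d$ and $p=1/2$. Let both potential outcomes equal $m(\tilde U)$ plus bounded, centered, independent noise of variance $\sigma^2$. Take $m$ smooth, with mean zero and variance $4\sigma^2$. Then $H=0$, $G/A=4$ at every target, and $R_n=R_n^{\rm pop}$.

For $l=1$ and $\eta=1/5$, Corollary 1 gives the following limiting ratios of the best error to that of IPW-O.

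| $d$ | $\le5$ | 6 | 7 | 10 | 15 | $\ge25$ |
|---|---|---|---|---|---|---|
| ratio | 0.447 | 0.773 | 0.856 | 0.949 | 0.988 | 1 |

For $l=2$ and $d=5$, the ratio jumps from $0.447$ to $0.901$ as $\eta$ crosses $1/5$.

## 4. Conclusion

For a family of linear modifiers, the gain from estimating the propensity score has an exact limit in uniform loss. The gain is complete when $\eta d<1$, partial over a further range of exponents, and absent beyond that range.

Three questions remain. One is the boundary $\eta d=1$ for $l\ge2$. Another is the exact population constant when $H>0$ and the condition in Case 3 fails. The last concerns weights that are refitted or renormalized for each target, which are not of the form (2).

## Appendix A: Technical conditions

**(C1)** Relation (1) holds. The score $p$ is continuous and $0<p<1$ on the support $\mathcal X$ of $X$.

**(C2)** $\mathcal X$ is a product of compact intervals, on which $X$ has a continuous positive density. For every $(B,z)\in\mathcal T$, the affine space $\{Z+BU=z\}$ meets the interior of $\mathcal X$.

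**(C3)** The potential outcomes are bounded. The functions $m_j,v_j$ are continuous on $\mathcal X$, and $v_j>0$.

**(C4)** $K$ is Lipschitz, has compact support and integrates to one. Also $h\asymp n^{-\eta}$ with $0<\eta<1/l$, and $\eta d\ne1$ if $l\ge2$.

**(C5)** The law of $Y$ given $(X,D)$ belongs to a known class $\mathcal M$. Its members satisfy (C3) with a common bound on $|Y|$ and a common modulus of continuity for $v_0,v_1$. Their functions $m_0,m_1$ extend to a fixed bounded subset of $C^r(R^k)$, for an integer $r>k/2$.

**(C6)** A fit $\hat p$ computed from $\mathcal D_n$ satisfies $\max_i|\hat p(X_i)-p(X_i)|=o_p(\delta_n)$, for a known sequence $\delta_n\to0$ with $\delta_n\ge1/\log n$.

## Appendix B: Proofs

Positive constants $C,c$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$. Set $\iota=0$ when treating $R_n$ and $\iota=1$ when treating $R_n^{\rm pop}$.

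### B.1 Basic estimates

Put
$$\zeta=\frac{D-p}{\sqrt{p(1-p)}},\qquad\varepsilon=(2D-1)(Y-m_D),\qquad u_i=w_i(2D_i-1)m_{D_i}(X_i)-e(X_i).$$
For $w=w^O$ we have $u_i=\zeta_i\gamma(X_i)$. The estimation error multiplied by $\sqrt{nh^l}$ equals $\mathcal E(a)/\hat f(a)$, where $\mathcal E=I+\iota J+\Xi$ and
$$\{I,J,\Xi\}(a)=n^{-1/2}\sum_ig_a(X_i)\{u_i,\ e(X_i)-\tau_h(a),\ w_i\varepsilon_i\}.$$

We use Freedman's (1975) inequality. A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, satisfies
$$P(\max_i|M_i|\ge y)\le2\exp[-y^2/\{2(\sigma^2+by)\}].\tag{3}$$
Consider a family of such martingales with $b\le n^{-c}$. Suppose that it has polynomial size, or that its terminal values are $n^C$-Lipschitz in a bounded Euclidean index. A union bound on a polynomial grid shows that the terminal values satisfy
$$\big(E\sup|M|^2\big)^{1/2}\le C\sigma\sqrt{\log n}+o(1).\tag{4}$$

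**Lemma 1.** The following hold uniformly for $a,a'\in\mathcal T$.

(i) $|g_a|\le Ch^{-l/2}$, $E|g_a|\le Ch^{l/2}$ and $E|g_ag_{a'}|\le C\min(1,h/|a-a'|)$. For $x\in\mathcal X$, the integral of $a\mapsto|g_a(x)|$ over a ball of radius $\delta$ is at most $Ch^{l/2}\delta^{N-l}$.

(ii) If $|a-a'|\le h$, then $\|g_a-g_{a'}\|\le C|a-a'|/h$. With probability tending to one, the empirical $L^2$ norm obeys the same bound for all such pairs.

(iii) $\tau_h\to\tau$, and $\hat f\to f>0$ in probability. For continuous $\chi(X,D)$, both $Eg_a^2\chi$ and its sample version converge to $\|K\|_2^2f(a)E[\chi\mid Z_B=z]$. This is uniform over bounded equicontinuous families of $\chi$, and all the limits are continuous in $a$.

*Proof.* For the product bound in (i), $g_ag_{a'}\neq0$ forces $|(B-B')U-(z-z')|\le Ch$. If $|a-a'|/h$ is large, this requires $|B-B'|\ge c|a-a'|$ and confines $U$ to a slab of width $Ch/|a-a'|$. Integrating first over $Z$ gives the bound. The other bounds in (i) follow by integrating over $Z$ or $z$.

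In (ii), the difference is at most $Ch^{-l/2-1}|a-a'|$ and vanishes outside $\{|Z_B-z|\le Ch\}$. These sets have probability $O(h^l)$. By (3) on a grid, their empirical probabilities are uniformly of the same order.

For (iii), by (C2) the boundary of $\mathcal X$ is a null subset of each section $\{Z_B=z\}$. Integrals over the sections are therefore continuous in $a$ near $\mathcal T$, by dominated convergence. This gives the limits of the expectations. The sample versions follow from (4), since $nh^l\ge n^c$. Finite nets give the uniformity in $\chi$. ∎

Let $\mathcal T_n\subset\mathcal T$ be a grid of mesh $h/\log n$. It has $n^{\kappa+o(1)}$ points.

### B.2 Likelihood ratios

Fix a closed box $\mathcal T_0$ in the interior of $\mathcal T$. Let $\mu$ be a probability measure with a continuous density supported in $\mathcal T_0$, and denote this density by $\mu$ as well.

A *tilt* is a family of centered functions $\ell_a(W)$, $a\in\mathcal T_0$, such that $|\ell_a|\le C\sqrt{\log n/n}\,|g_a|$. In particular $|\ell_a|\le n^{-c}$. For an index set $\mathcal I$, put
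$$L_{a,\mathcal I}=\prod_{i\in\mathcal I}\{1+\ell_a(W_i)\},$$
and write $L_a$ when $\mathcal I=\{1,\dots,n\}$. A *truncation at level $\alpha'$* of $L_{a,\mathcal I}$ is any random field with
$$0\le\bar L_a\le\min(L_{a,\mathcal I},n^{\alpha'}),\qquad \inf_aE\bar L_a\ge1-n^{-c}.$$

**Lemma 2.** (i) If $|\mathcal I|\sup_aE\ell_a^2\le\{2\alpha+o(1)\}\log n$ and $\alpha'>\alpha$, then
$$E\big[L_{a,\mathcal I}1\{L_{a,\mathcal I}>n^{\alpha'}/2\}\big]\le n^{-c}.$$

(ii) Let $\bar L$ be a truncation at level $\alpha'$, and let $\nu$ be a nonrandom signed measure on $\mathcal T_0$. Suppose that either

- $|\nu|(da)\le C\,da$ and $\alpha'<\kappa$, or
- $|\nu|(da)\le Ch^{-l/2}|g_a(x)|\,da$ for some $x\in\mathcal X$, and $\alpha'<\kappa-\eta l$.

Then $E\{\int(\bar L_a-1)\,d\nu\}^2\le n^{-c}$, uniformly over such $\nu$.

*Proof.* (i) A Taylor expansion gives $EL_{a,\mathcal I}^{1+\delta}\le n^{\delta(1+\delta)\alpha+o(1)}$. Apply Markov's inequality with $(1+\delta)\alpha<\alpha'$.

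(ii) We may take $\nu\ge0$. By Lemma 1(i), its total mass is bounded. For small $\delta>0$, every ball of radius $hn^\delta$ has mass at most $n^{-\alpha'-c}$.

If $|a-a'|>hn^\delta$, then
$$E\bar L_a\bar L_{a'}\le(1+E\ell_a\ell_{a'})^{|\mathcal I|}\le\exp(Cn^{-\delta}\log n),$$
so $E(\bar L_a-1)(\bar L_{a'}-1)\le n^{-c}$. For the other pairs, this expectation is at most $n^{\alpha'}+1$. Integrate against $\nu\otimes\nu$. ∎

The next lemma is the main step. It evaluates the imbalance in unusually imbalanced windows, simultaneously for all choices of weights. For $u\in R^n$, put
$$|u|_*^2=\sup_{a\in\mathcal T}n^{-1}\sum_ig_a(X_i)^2u_i^2.$$

**Lemma 3.** Let $\theta>1$. Let the tilt depend only on $(X,D)$ and satisfy $n\sup_aE\ell_a^2\le2\alpha\log n$, where $\alpha<\alpha'<\kappa-1$. There are a $\mathcal D_n$-measurable truncation $\bar L$ of $L$ at level $\alpha'$ and variables $\Delta_n=O_p(n^{-c})$ with the following property. For every $u\in R^n$, with $I(a)=n^{-1/2}\sum_ig_a(X_i)u_i$,
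$$\Big|\int(\bar L_a-1)I(a)\,d\mu-n^{-1/2}\sum_iu_i\int g_a(X_i)\ell_a(W_i)\,d\mu\Big|\le\Delta_n\big(\sup_{\mathcal T}|I|+|u|_*\big),\tag{5}$$
$$\Big|n^{-1}\sum_iu_i\int(\bar L_a-1)g_a(X_i)^2\,d\mu\Big|\le\Delta_n|u|_*.\tag{6}$$

*Proof.* **Step 1: a reduction.** Let $\mathcal T_1$ be a compact neighbourhood of $\mathcal T_0$ in the interior of $\mathcal T$. Let $\mathcal X_0$ be the set of $x\in\mathcal X$ with $g_a(x)\ne0$ for some $a\in\mathcal T_1$. For such $x$, integration over $z$ and over nearby $B$ gives $\int_{\mathcal T}g_a(x)^2da\ge c$. Hence
$$n^{-1}\sum_{X_i\in\mathcal X_0}u_i^2\le C|u|_*^2.$$
Call variables $r_i$ *negligible* if they vanish for $X_i\notin\mathcal X_0$ and $\max_iEr_i^2\le n^{-c}$. By Cauchy–Schwarz, they satisfy $|n^{-1}\sum_iu_ir_i|\le O_p(n^{-c})|u|_*$ simultaneously for all $u$.

**Step 2: the truncation.** Choose $\epsilon>0$ such that
$$(2d+1)\epsilon<\theta-1,\qquad \alpha'+N\epsilon<\kappa-1.$$
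Put $j_0=\lceil4/\epsilon\rceil$. Fix an integer $q$ so large that $\Lambda=n^{\alpha'/q}$ satisfies $\Lambda^{j_0}\le n^{\epsilon/8}$. Split the sample into blocks $\mathcal I_1,\dots,\mathcal I_q$ of sizes $n/q+O(1)$, and set
$$T_{a,j}=\min(L_{a,\mathcal I_j},\Lambda),\qquad\bar L_a=\prod_{j\le q}T_{a,j}.$$
Lemma 2(i), applied to each block, shows that $\bar L$ is a truncation at level $\alpha'$.

We have $\mathrm{Var}(T_{a,j})\le\Lambda$. Since $y\mapsto\min(e^y,\Lambda)$ is $\Lambda$-Lipschitz, the Doob martingale differences of $T_{a,j}$ are bounded by $C\Lambda\{|\ell_a(W_i)|+E|\ell_a|\}$. Summing their expected products gives
$$|\mathrm{Cov}(T_{a,j},T_{a',j})|\le C\Lambda^2\log n\,(E|g_ag_{a'}|+h^l)\le n^{-\epsilon/2}\quad\text{if }|a-a'|>hn^\epsilon.\tag{7}$$

Write each $T_{a,j}$ as its mean plus a centered factor, and expand the product:
$$\bar L_a=E\bar L_a+L_a^{\rm lo}+L_a^{\rm hi}.$$
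Here $L^{\rm lo}$ collects the terms with between 1 and $j_0$ centered factors, and $L^{\rm hi}$ those with more. Terms with different sets of centered factors are uncorrelated, even at different targets.

By (7), the covariance of $L^{\rm hi}$ is at most $Cn^{-2}$ in absolute value when $|a-a'|>hn^\epsilon$. It is at most $Cn^{\alpha'}$ otherwise. Therefore
$$E\Big\|\int L_a^{\rm hi}g_a\,d\mu\Big\|^2\le C\{n^{-2}+n^{\alpha'}(hn^\epsilon)^N\}\le n^{-1-c}.\tag{8}$$
Also $|L_a^{\rm lo}|\le Cn^{\epsilon/8}$, and the covariance of $L^{\rm lo}$ is $O(n^{-\epsilon/2})$ when $|a-a'|>hn^\epsilon$.

**Step 3: removing low frequencies.** Let $\phi$ be a bounded, even, compactly supported kernel on $R^l$, with integral one and vanishing moments of orders $1,\dots,d$. Put $h'=hn^{2\epsilon}$, which tends to zero. Let $\mathsf S$ denote convolution in $z$ with $h'^{-l}\phi(\cdot/h')$.

The function $\mathsf S(L^{\rm lo}\mu)$ is supported in $\mathcal T_1$. By Step 2,
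$$\sup_aE\{\mathsf S(L^{\rm lo}\mu)(a)\}^2\le C(n^{-\epsilon/2}+n^{\epsilon/4-\epsilon l})\le n^{-c}.\tag{9}$$

We claim that every square-integrable $\pi$ supported in $\mathcal T_0$ satisfies
$$\Big\|\int(\pi-\mathsf S\pi)(a)g_a\,da\Big\|^2\le Ch'^d\int\pi^2.\tag{10}$$
Regard $g_a$ as a function of $(Z,U)\in R^d$. For $\psi\in C_c^\infty(R^d)$, put $\mathcal R\psi(a)=\int_{R^d}g_a\psi$. Its Fourier transform in $z$ is $h^{l/2}\hat K(-h\xi)\hat\psi(\xi,B^\top\xi)$.

As $B$ ranges over a bounded set, the image of Lebesgue measure under $B\mapsto B^\top\xi$ has density at most $C|\xi|^{l-d}$. Moreover $|1-\hat\phi(h'\xi)|^2\le C|h'\xi|^{d-l}$. Plancherel's theorem therefore gives, with $B$ restricted to that bounded set,
$$\iint|\mathcal R\psi-\mathsf S\mathcal R\psi|^2\,dz\,dB\le Ch^lh'^{d-l}\int\psi^2 .$$
Duality and the boundedness of the density of $(Z,U)$ prove (10).

Now define
$$\pi^\sharp=(L^{\rm lo}+L^{\rm hi})\mu-\mathsf S(L^{\rm lo}\mu).$$
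By (8), (10) and the choice of $\epsilon$,
$$nE\Big\|\int\pi^\sharp(a)g_a\,da\Big\|^2\le n^{-c}.\tag{11}$$
By (9) and $1-E\bar L_a\le n^{-c}$,
$$\int(\bar L_a-1)I\,d\mu=\int\pi^\sharp I\,da+O_p(n^{-c})\sup_{\mathcal T}|I|.$$
Thus (5) follows if the variables
$$\sqrt n\int\{\pi^\sharp(a)-\ell_a(W_i)\mu(a)\}g_a(X_i)\,da\tag{12}$$
are negligible.

**Step 4: leaving one observation out.** Let $E_i$ integrate out $W_i$. Then
$$\pi^\sharp=E_i\pi^\sharp-\mathsf S\{(L^{\rm lo}-E_iL^{\rm lo})\mu\}+(\bar L-E_i\bar L)\mu .$$

The first term is independent of $X_i$. It is built from the factors $E_iT_{a,j}$, which have the same means as $T_{a,j}$ and obey the same bounds, including the bound on martingale differences. So (11) holds for it, and its contribution to (12) is negligible.

For the second term, the bound $|T_{a,j}-E_iT_{a,j}|\le C\Lambda\{|\ell_a(W_i)|+E|\ell_a|\}$ gives
$$\int|L_a^{\rm lo}-E_iL_a^{\rm lo}|\,d\mu\le Cn^{\epsilon/8}h^{l/2}\sqrt{\log n/n}.$$
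Move $\mathsf S$ onto the function $a\mapsto g_a(X_i)$, which it makes at most $Ch^{l/2}h'^{-l}$ in absolute value. The contribution to (12) is then at most $Cn^{\epsilon/8-2\epsilon l}\sqrt{\log n}$.

For the third term, let $i\in\mathcal I_j$. Let $\bar L_a^{(i)}$ be $\bar L_a$ computed without observation $i$, and put
$$\check L_a^{(i)}=\bar L_a^{(i)}1\{L_{a,\mathcal I_j\setminus\{i\}}\le\Lambda/2\}.$$
Both fields are independent of $W_i$, and both are truncations at level $\alpha'$. We always have
$$|\bar L_a-\bar L_a^{(i)}|\le\bar L_a^{(i)}|\ell_a(W_i)|.\tag{13}$$
When the indicator equals one, $\bar L_a-E_i\bar L_a=\bar L_a^{(i)}\ell_a(W_i)$ exactly. The remaining part of (12) is therefore bounded by
$$\sqrt n\Big|\int(\check L_a^{(i)}-1)\ell_a(W_i)g_a(X_i)\,d\mu\Big|+C\sqrt{\log n}\int(\bar L_a^{(i)}-\check L_a^{(i)})h^{-l/2}|g_a(X_i)|\,d\mu .$$
Since $\alpha'<\kappa-1<\kappa-\eta l$, Lemma 2(ii) applies conditionally on $W_i$. It shows that both terms are negligible, which proves (5).

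Finally, (13) and Lemma 2(ii) show that $\int(\bar L_a-1)g_a(X_i)^2d\mu$ is negligible. This proves (6). ∎

### B.3 Proof of Theorem 1

Put $A'=f^2A$, $G'=f^2(G+\iota H)$ and $\omega_a=\zeta\gamma+\iota\{e-\tau_h(a)\}$. By Lemma 1, uniformly in $a$,
$$Eg_a^2\omega_a^2\to G'(a),\qquad Eg_a^2(w^O\varepsilon)^2\to A'(a).$$
Fix an interior target $a_0$ and numbers $s,t\ge0$ such that, at $a_0$,
$$s^2G'+t^2A'<\kappa,\qquad\text{and either } s=0\text{ or }s^2G'<\rho.\tag{14}$$
Take a box $\mathcal T_0$ around $a_0$ on which (14) still holds. For $\varsigma=\pm1$, define two tilts:
$$\ell_a^\varsigma=\varsigma s\sqrt{2\log n/n}\;g_a\omega_a,\qquad \tilde\ell_a^\varsigma=\varsigma t\sqrt{2\log n/n}\;g_aw^O\varepsilon .$$
Let $L_a^\varsigma$ and $\tilde L_a^\varsigma$ be their products, so that $E[\tilde L_a^\varsigma\mid\mathcal D_n]=1$. If $s>0$, then $\rho>0$ and hence $\theta>1$, and we take $\bar L^\varsigma$ from Lemma 3. If $s=0$, we take $\bar L^\varsigma=1$. Put
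$$\Psi=\frac12\sum_\varsigma\int\bar L_a^\varsigma\tilde L_a^\varsigma\,d\mu .$$
The product $L\tilde L$ is generated by the tilt $\ell+\tilde\ell+\ell\tilde\ell$. By (14) and Lemma 2(i), it is within $n^{-c}$ in $L^1$ of a truncation at a level below $\kappa$. Also $E|L\tilde L-\bar L\tilde L|\le n^{-c}$. Lemma 2(ii) now gives
$$E|\Psi-1|\le n^{-c}.\tag{15}$$

If $E[\sup_{\mathcal T}|\mathcal E|\mid\mathcal D_n]>\log n$, the claimed bound is immediate. We therefore work on the complementary event.

On that event, Jensen's inequality gives $\sup|I+\iota J|\le\log n$, while $\sup|J|=O_p(\sqrt{\log n})$ by (4). By (C3), the conditional fourth moment of $\Xi(a)$ is at most a constant times its squared conditional variance. Hölder's inequality then gives
$$|w|_*\le C\sup_aE[|\Xi(a)|\mid\mathcal D_n]\le C\log n.$$
Hence $\sup|I|$, $|w|_*$ and $|u|_*$ are all $O_p(\log n)$.

Under the conditional law with density $\tilde L_a^\varsigma$, the $\varepsilon_i$ remain independent and bounded. The variable $\varsigma\Xi(a)$ has variance at most $C|w|_*^2$ and mean $t\sqrt{2\log n}\,A_w(a)$, where
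$$A_w(a)=n^{-1}\sum_ig_a(X_i)^2w_iw_i^Ov_{D_i}(X_i).$$
Consequently $E[\tilde L_a^\varsigma\mathcal E(a)^2\mid\mathcal D_n]=O_p(\log^3n)$, uniformly in $a$.

Let $S=\sup_{\mathcal T_0}|\mathcal E|$. For every $a\in\mathcal T_0$ and either sign,
$$\min(S,\log^4n)\ge\varsigma\mathcal E(a)-\mathcal E(a)^2/\log^4n.$$
Multiply by $\bar L_a^\varsigma\tilde L_a^\varsigma$, average over $a$ and $\varsigma$, and take conditional expectations. By (15),
$$E[S\mid\mathcal D_n]\ge\frac12\sum_\varsigma\int\bar L_a^\varsigma\big\{\varsigma I(a)+\iota\varsigma J(a)+t\sqrt{2\log n}\,A_w(a)\big\}\,d\mu-o_p(1).\tag{16}$$

By (5) and (6), the terms in $I$ and $A_w$ add up to
$$\sqrt{2\log n}\Big\{\frac sn\sum_iu_i\int g_a(X_i)^2\omega_a(X_i,D_i)\,d\mu+t\int A_w\,d\mu\Big\}+o_p(1).\tag{17}$$
The functions $\int g_a(x)^2d\mu$ and $\int g_a(x)^2\tau_h(a)\,d\mu$ converge uniformly in $x$ to continuous limits. Consistency of $w$ therefore implies that the braces in (17) have the same limit as for $w^O$. That limit is $\int(sf^2G+tA')\,d\mu$.

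When $\iota=1$, the variable $\varsigma J(a)$ has bounded variance under the law with density $L_a^\varsigma$. Its mean under that law is $s\sqrt{2\log n}\{f^2H+o(1)\}$. Since $\bar L\le L$, replacing it by this mean changes (16) by $O_p(1)$. Lemma 2(ii) then allows us to replace $\bar L$ by one.

Altogether,
$$E[S\mid\mathcal D_n]\ge\sqrt{2\log n}\Big\{\int(sG'+tA')\,d\mu-o_p(1)\Big\}.$$
Divide by $\sqrt{2\log n}\,\sup_{\mathcal T_0}\hat f$ and shrink $\mathcal T_0$ to $a_0$. With $\alpha=s^2G'(a_0)$ and $\beta=t^2A'(a_0)$, the resulting bound is $\sqrt{\alpha(G+\iota H)}+\sqrt{\beta A}$ evaluated at $a_0$. Taking the supremum over (14) and over $a_0$ completes the proof. ∎

### B.4 Proof of Proposition 1

For the lower bound, repeat the preceding proof with $w=w^O$, keeping only the first constraint in (14). Use $\bar L=\min(L,n^{\alpha'})$ with $\max_{\mathcal T_0}s^2G'<\alpha'<\kappa$. Relations (15) and (16) still hold.

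Lemma 3 is not needed here. The sum $I+\iota J=n^{-1/2}\sum_ig_a\omega_a$ has independent terms and is treated exactly as $J$ was. Also $A_w\to A'$ uniformly, by Lemma 1. Maximizing over $\alpha+\beta\le\kappa$ gives $\sqrt{\kappa(A+G+\iota H)}$.

For the upper bound, $\mathcal E(a)$ is a centered sum of independent terms with variance $A'+G'+o(1)$. Apply (3) and a union bound on $\mathcal T_n$. The function $\tau_h$ is $C/h$-Lipschitz, so Lemma 1(ii) and (4) make the discretization error $o_p(1)$. Hence
$$\sup_{\mathcal T}|\mathcal E|/f\le\sqrt{2\log n}\Big\{\max_{\mathcal T}\sqrt{\kappa(A+G+\iota H)}+o_p(1)\Big\}.$$
By (4), the left side divided by $\sqrt{\log n}$ is bounded in $L^2$. The inequality therefore passes to conditional expectations. ∎

### B.5 Removing the largest imbalances

Put $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$. We use operators $\Pi_i$ on $L^2(P_X)$ that depend only on $(X_j,D_j)_{j\le i}$. They have symmetric kernels and satisfy, for some $c_0>0$,
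$$0\preceq\Pi_i\preceq\mathrm{Id},\qquad|\Pi_i(x,x')|\le n^{1-c_0},\qquad\|\Pi_i(x,\cdot)\|^2\le n^{1-c_0}.\tag{18}$$
Define
$$M_i(\psi)=n^{-1/2}\sum_{j\le i}\zeta_j(\psi-\Pi_{j-1}\psi)(X_j),\qquad M=M_{n_1}.$$
If $|\psi|\le Ch^{-l/2}$ and $\|\psi\|\le C$, then (18) shows that $M_i(\psi)$ is a martingale with increments at most $n^{-c}$. Its total conditional variance is at most $\|\psi\|^2$.

**Lemma 4.** Let $\Gamma$ be a finite set of continuous functions on $\mathcal X$, and let $0<\epsilon<1-\eta l$. There are operators satisfying (18) such that, with probability tending to one,
$$|M(g_a\gamma)|\le\sqrt{2(\rho+2\epsilon)\log n}\;(\|g_a\gamma\|+\epsilon)\qquad\text{for all }a\in\mathcal T_n,\ \gamma\in\Gamma.$$

*Proof.* **The case $\theta<1$.** Partition $\mathcal X$ into congruent cells. Take their sides of order $h/\log n$ in the coordinates $(Z,U)$ and of order $1/\log n$ in the others. Let every $\Pi_i$ be conditional expectation given the cell.

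Each cell has probability at least $n^{-\theta-o(1)}$, which gives (18). The oscillation of $g_a\gamma$ on a cell is $o(h^{-l/2})$, and the cells meeting its support have total probability $O(h^l)$. Hence $\|g_a\gamma-\Pi_ig_a\gamma\|\to0$ uniformly, and (4) proves the claim.

**The case $\theta\ge1$.** Here $\rho=\kappa-1$. Let $\mathcal G$ be the family of functions $\varphi=g_a\gamma$, indexed by $\mathcal T_n\times\Gamma$, and put $\|\varphi\|_+=\|\varphi\|+\epsilon$. Say that $\varphi$ *hits* at the first time $i\le n_1$ at which
$$|M_i(\varphi)|\ge\sqrt{2(\rho+\epsilon)\log n}\,\|\varphi\|_+.$$
The *load* of a subfamily is $\sup_x\sum_\varphi\varphi(x)^2$, the sum being over that subfamily.

Start with $\mathcal F_0=\emptyset$. Let $\mathcal F_i$ consist of all functions that have hit by time $i$, unless their load exceeds $n^{1-\epsilon/3}$. In that event put $\mathcal F_i=\mathcal F_{i-1}$. With $\lambda=1/\log n$, define
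$$\mathsf T_i=\sum_{\varphi\in\mathcal F_i}\varphi\otimes\varphi,\qquad\Pi_i=\mathsf T_i(\mathsf T_i+\lambda)^{-1}.$$
Let $\vec\varphi$ list the members of $\mathcal F_i$, and let $\mathsf G$ be their Gram matrix. The kernel of $\Pi_i$ is $\vec\varphi(x)^\top(\mathsf G+\lambda)^{-1}\vec\varphi(x')$. Both kernel quantities in (18) are at most the load divided by $\lambda$, so (18) holds.

If $\varphi\in\mathcal F_i$, then $\mathsf T_i\succeq\varphi\otimes\varphi$, and so
$$\|\varphi-\Pi_i\varphi\|^2\le\lambda\langle\varphi,(\mathsf T_i+\lambda)^{-1}\varphi\rangle\le\lambda .$$
By (4), the change in $M_i(\varphi)$ from the time $\varphi$ enters $\mathcal F_i$ until time $n_1$ is $O_p(1)$, uniformly in $\varphi$. The overshoot at the hitting time is at most $n^{-c}$. It remains to show that the load restriction is never invoked, with probability tending to one.

Call two members of $\mathcal G$ *separated* if their targets are at least $h\log n$ apart. Separated members have inner product $O(1/\log n)$. Each member is separated from all but $(\log n)^C$ others.

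Fix an integer $q$, pairwise separated $\varphi_1,\dots,\varphi_q$, and signs $\varsigma_j$. Stop each $M_i(\varphi_j)$ when $\varphi_j$ hits, multiply it by $\varsigma_j/\|\varphi_j\|_+$, and add the results. Since $\mathrm{Id}-\Pi_i$ is a contraction, this martingale has total conditional variance at most $q+o(1)$. If all $q$ functions hit, it reaches $q\sqrt{2(\rho+\epsilon)\log n}$ for one choice of signs. By (3),
$$P(\varphi_1,\dots,\varphi_q\text{ all hit})\le n^{-q(\rho+\epsilon)+o(1)}.\tag{19}$$

Cover $\mathcal X$ by polynomially many cubes of side $h$. At most $n^{\kappa-\eta l+o(1)}$ members of $\mathcal G$ are nonzero somewhere on a given cube. Put $Q=n^{1-\eta l-\epsilon/2}$. If $Q$ or more of these members hit, they contain at least $(Q/2)^q$ ordered, pairwise separated $q$-tuples. By (19) and Markov's inequality, this has probability at most
$$(2/Q)^q\,n^{q(\kappa-\eta l-\rho-\epsilon)+o(1)}=n^{-q\epsilon/2+o(1)}.$$
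Take $q$ large enough for a union bound over the cubes. Then, with probability tending to one, the functions that hit have load at most $Ch^{-l}Q\le n^{1-\epsilon/3}$. ∎

### B.6 Proof of Theorem 2

The first assertion follows from (C6) and the constraint in Step 3. In particular $\hat w$ is consistent, so Theorem 1 gives the lower bound. By Lemma 1(iii) and (C6), $\hat\Phi^*(\mathsf P)\to\Phi^*(\mathsf P)$ in probability, uniformly on $\mathcal M$.

For each small $\epsilon>0$, we construct comparison weights with $\max_i|w_i^*-w_i^O|\le n^{-c}$. We show that, on an event of probability at least $1-C\epsilon-o(1)$,
$$\sup_{\mathsf P\in\mathcal M}\{R_n(w^*;\mathsf P)-\Phi^*(\mathsf P)\}\le C\sqrt\epsilon,\tag{20}$$
where $C$ does not depend on $\epsilon$. These weights are feasible in Step 3 with probability tending to one, so (20) proves the theorem. As they serve only for comparison, they may use the true law of $(X,D)$.

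**A finite net.** Multiply the regressions in (C5) by a smooth cutoff equal to one on $\mathcal X$, and regard them as functions on a large torus. Fix $r'\in(k/2,r)$. The pairs $m=(m_0,m_1)$ form a totally bounded set in the Sobolev space $H^{r'}$. Choose a finite $\epsilon$-net. Let $\Gamma$ consist of the corresponding functions $\gamma_m$, and take $\Pi_i$ from Lemma 4.

**The weights.** Put
$$F(x)=n^{-1}\sum_{j\le n_1}\zeta_j\Pi_{j-1}(X_j,x),\qquad\tilde F=F\,1\{|F|\le n^{-c_0/3}\}.$$
By (18), $F(x)$ is a martingale sum with increments $O(n^{-c_0})$ and total conditional variance at most $n^{-c_0}$. So (3) shows that $E\|F-\tilde F\|^2$ is smaller than every power of $n^{-1}$. Define
$$w_i^*=w_i^O\quad(i\le n_1),\qquad w_i^*=w_i^O\{1-(n/n_2)\zeta_i\tilde F(X_i)\}\quad(i>n_1).$$

The imbalance $I(a;m)$ under $w^*$ is linear in $m$. Moreover
$$E[\zeta w^O(2D-1)m_D\mid X]=\gamma_m(X).$$
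Given the first $n_1$ observations, the last $n_2$ therefore contribute to $I(a;m)$ a sum of independent terms. This sum has mean $-\sqrt n\langle g_a\gamma_m,\tilde F\rangle$ and variance at most $C\|m\|_\infty^2/\log n$. The first $n_1$ observations contribute exactly $M(g_a\gamma_m)+\sqrt n\langle g_a\gamma_m,F\rangle$. By (4), for every bounded pair $m$,
$$E\sup_a|I(a;m)-M(g_a\gamma_m)|^2\le C\|m\|_\infty^2,\qquad E\sup_aI(a;m)^2\le C\|m\|_\infty^2\log n .\tag{21}$$

**Reduction to the net.** Expand $m$ in the trigonometric functions $b_{\mathbf j}$, $\mathbf j\in\mathbb Z^k$, placed in either treatment arm. Cauchy–Schwarz gives
$$\sup_{\|m\|_{H^{r'}}\le\epsilon}\ \sup_a|I(a;m)|\le C\epsilon\Big\{\sum_{\mathbf j}(1+|\mathbf j|)^{-2r'}\sup_aI(a;b_{\mathbf j})^2\Big\}^{1/2}.$$
By (21), $2r'>k$ and Markov's inequality, this is at most $\sqrt{\epsilon\log n}$ with probability at least $1-C\epsilon$.

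Thus, simultaneously over $\mathcal M$, we may replace $I(a)$ by $M(g_a\gamma)$, where $\gamma\in\Gamma$ belongs to the nearest net element. By Lemma 1(ii) and (4), we may also restrict $a$ to $\mathcal T_n$ in both $M(g_a\gamma)$ and $\Xi(a)$. For $\Xi$, we apply (4) conditionally on the design.

**Adding the noise.** Put
$$\sigma_a=\|g_a\gamma\|+\epsilon,\qquad \alpha_a=\frac{M(g_a\gamma)^2}{2\sigma_a^2\log n}.$$
With probability tending to one, the design has three properties.

1. $\alpha_a\le\rho+2\epsilon$ for all $a\in\mathcal T_n$ and $\gamma\in\Gamma$, by Lemma 4.
2. For each $\gamma\in\Gamma$ and each integer $0\le j\le\rho/\epsilon+2$, at most $n^{\kappa-j\epsilon+\epsilon}$ grid points have $\alpha_a\ge j\epsilon$. This follows from (3) and Markov's inequality.
3. $\mathrm{Var}\{\Xi(a)\mid\mathcal D_n\}\le A'(a)+\epsilon/2$ for all $a$ and $\mathsf P$, by Lemma 1(iii).

Given such a design, (3) bounds the probability of
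$$|\Xi(a)|>\sqrt{2(\kappa-\alpha_a+3\epsilon)\{A'(a)+\epsilon\}\log n}$$
by $2n^{-(\kappa-\alpha_a+3\epsilon)}$. Group the grid points by the integer part of $\alpha_a/\epsilon$. By property 2, these probabilities sum to $O(n^{-\epsilon})$.

Outside the union of these events, for all $a\in\mathcal T_n$,
$$\frac{|M(g_a\gamma)|+|\Xi(a)|}{\sqrt{2\log n}}\le\sigma_a\sqrt{\alpha_a}+\sqrt{(\kappa-\alpha_a+3\epsilon)(A'+\epsilon)}\le f\,\Phi(A,G)+C\sqrt\epsilon .$$
The last inequality uses property 1 and $\sigma_a\le f\sqrt G+C\epsilon$. By (4) and Cauchy–Schwarz, the exceptional event adds $o(1)$ to the conditional expectation, uniformly on $\mathcal M$. Dividing by $\hat f$ gives (20). ∎

### B.7 Proofs of the corollaries

For $G>0$, the function $\alpha\mapsto\sqrt{\alpha G}+\sqrt{(\kappa-\alpha)A}$ increases strictly up to $\alpha=\kappa G/(A+G)$. There it attains its maximum, $\sqrt{\kappa(A+G)}$. This point is at most $\kappa-1$ exactly when $\kappa\ge1+G/A$. For $G=0$ we have $\Phi=\sqrt{\kappa A}$. Together with Proposition 1 and Theorem 1, these facts give the three cases of Corollary 1.

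As $\eta$ crosses $1/d$, $\rho$ changes from 0 to $N/d-1=(l-1)(d-l)/d$. This gives the last assertion of Corollary 1.

For Corollary 2, we use the convex Poincaré inequality (Boucheron et al., 2013, Theorem 3.17): a convex $L$-Lipschitz function of independent variables in $[0,1]$ has variance at most $L^2$. Given the design, $\sup_a|\mathcal E(a)|/\hat f(a)$ is a convex function of the bounded variables $\varepsilon_i$. Its Lipschitz constant is at most $|w|_*/\inf\hat f=O_p(1)$. It therefore differs from its conditional mean by $O_p(1)$, and Theorems 1 and 2 give the two coverage statements. ∎
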